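# Minimum-time damping of oscillators with bounded average delay: a sharp Diophantine threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ linear oscillators with rationally independent frequencies, driven by one bounded scalar control. Fedorov and Ovseevich proposed an explicit feedback of dry-friction type, completed near the origin by a terminal controller, and proved that its *relative* loss of time vanishes for large initial states. We show that, for every $n$ and almost all frequencies, its *absolute* loss of time, averaged over a ball of initial states, is bounded independently of the radius. More precisely, the average loss is bounded if the Diophantine exponent $\sigma$ of the frequencies is less than $n+1$. Otherwise its upper growth exponent is exactly $1-(n+1)/\sigma$. For $n\le3$ and almost all frequencies the loss is bounded over all initial states, whereas for $n\ge8$ it never is.

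## I. Introduction

Let $A\in\mathbb R^{2n\times2n}$, $b\in\mathbb R^{2n}$, and let
$$\dot x=Ax+bu,\qquad |u|\le1,\tag{1}$$
be a controllable system with eigenvalues $\pm i\lambda_1,\dots,\pm i\lambda_n$. This models $n$ springs attached to a common cart. Throughout, $n\ge2$ and $\lambda$ is *non-resonant*: $\nu\cdot\lambda\ne0$ for all $\nu\in\mathbb Z^n\setminus\{0\}$. Let $T(x)$ be the least time in which $x$ can be steered to the origin.

When the spectrum is real, a time-optimal control is described by a bounded number of switching instants. Dalin, Ovseevich and Margaliot [1] used Weyl's solution of the mean motion problem to show that for (1) this number generically grows at least linearly with the horizon; see [2] for general spectra. These works treat the adjoint vector as a free parameter, since its dependence on $x$ is unknown. They lead to a natural question: if the optimal control is this complicated, how much time is lost by using a simple one?

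The best answer known to us is due to Fedorov and Ovseevich [3]. The reachable set at time $L$, divided by $L$, converges to the unit ball of a norm $\rho$ [4]. Replacing $T$ by $\rho$ in the optimal feedback gives
$$u=-\operatorname{sgn}\langle\nabla\rho(x),b\rangle.\tag{2}$$
Like dry friction, this law can stall near the origin, so a terminal controller takes over in a fixed bounded set. Let $T_f(x)$ be the total steering time. The main result of [3] is that $T_f(x)/T(x)\to1$, that is, the *delay* $\Delta:=T_f-T$ is $o(|x|)$.

We determine the size of the delay in terms of the Diophantine exponent
$$\sigma:=\sup\{s:\ |\nu\cdot\lambda|\le|\nu|^{-s}\text{ for infinitely many }\nu\in\mathbb Z^n\}\in[n-1,\infty].$$
Recall that $\sigma=n-1$ for almost every $\lambda$, and for every non-resonant $\lambda$ with algebraic entries [5]. We prove the following.

- If $\sigma<n+1$, the average of $\Delta$ over a ball of radius $R$ is **bounded independently of $R$**, for any number of oscillators. If $\sigma>n+1$ it is unbounded, with upper growth exponent $1-(n+1)/\sigma$.
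- For $n\le3$ and almost every $\lambda$, $\Delta$ is bounded on the whole state space. For $n\ge8$ this fails for every non-resonant $\lambda$, so the averaging cannot be dropped.
- For $n\ge6$, the root mean square of $T-\rho$ grows at least like a power of $R$. Thus $\rho$ can be a poor estimate of the minimum time even when the feedback built from it is nearly optimal.
- If $\sigma<n+1$, the adjoint vector left free in [1] equals $\nabla\rho(x)$ up to an error of order $|x|^{-1/2}$ in mean square.

The mechanism is as follows. Suppose that integrals over time $\ell$ deviate from their mean values by $D_\ell$. At distance $\ell$ from the target, the feedback then aims with an angular error $D_\ell/\ell$ and loses time $D_\ell^2/\ell$. A similar quadratic accounting underlies the logarithmic regret of re-solving rules in online allocation [6], [7], where randomness gives $D_\ell\approx\sqrt\ell$. Typical toral translations fluctuate less than $\sqrt\ell$, as Dolgopyat and Fayad [8] showed for visits to convex bodies. We prove a bound of this kind for each fixed $\lambda$ with $\sigma<n+1$, and show that it survives the discontinuous closed loop. The losses are then summable over dyadic scales.

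Section II defines the feedback and collects the tools. Section III contains the main results and their proofs, and Section IV lists open questions. Two lemmas are proved in the Appendix.

We write $\langle p,x\rangle=\operatorname{Re}\sum\bar p_kx_k$ on $\mathbb C^n$, $B(p,r)$ for a Euclidean ball, and $|I|$ for the measure of $I\subset\mathbb R$. The Haar probability measure on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ is $\mu$, and $J_j$ is the Bessel function of order $j$. We put $\omega(r):=r\log(2+1/r)$. The letter $\ell$ ranges over $2,4,8,\dots$. Positive constants $c,C$ may change from line to line. They may depend on the system, the controller and fixed exponents, but not on the state or the horizon.

## II. Preliminaries

### A. Switching functions and reachable sets

Using suitably scaled left eigenvectors of $A$ as coordinates, we may assume that
$$x\in\mathbb C^n,\qquad A=\operatorname{diag}(i\lambda_k),\qquad b=n^{-1/2}(1,\dots,1).$$
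For $\theta\in\mathbb T^n$ let $p^\theta:=(e^{i\theta_k}p_k)_k$ and $M_p(\theta):=\langle p^\theta,b\rangle$. Let $g(t):=e^{-At}b$, a unit vector. The switching function is
$$m_p(t):=\langle p,g(t)\rangle=M_p(\lambda t),$$
and $m_p(t+t')=m_{e^{At'}p}(t)$. The rotated state $w(t):=e^{-At}x(t)$ satisfies $\dot w=ug$.

For an interval $I$ put $H_I(p):=\int_I|m_p|\,dt$. Since $H_{[0,1]}$ is a norm and $e^{At}$ is an isometry,
$$c|I||p|\le H_I(p)\le|I||p|\qquad\text{for }|I|\ge1.\tag{3}$$
The reachable set at time $L$ has support function $H_{[0,L]}$, so
$$T(x)\le L\iff\langle p,x\rangle\le H_{[0,L]}(p)\text{ for all }p.\tag{4}$$
Hence $T(x)\le C(1+|x|)$, and $|T(x)-T(y)|\le C$ when $|x-y|\le1$. For any $q$ and any admissible motion starting at time $t_0$,
$$\langle q,w(t)\rangle=\langle q,w(t_0)\rangle-H_{[t_0,t]}(q)+\Lambda(t),\qquad\Lambda(t):=\int_{t_0}^t(|m_q|+um_q).\tag{5}$$
The integrand of $\Lambda$ is non-negative.

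### B. The dry-friction feedback

The averaged support function is the norm
$$h(p):=\int|M_p|\,d\mu=\frac2{\pi\sqrt n}\int_0^\infty\Big(1-\prod_kJ_0(|p_k|\xi)\Big)\frac{d\xi}{\xi^2}.$$
This is the analogue for the first moment of the Bohl–Weyl–Wintner formula used in [1]. Let $S:=\{h=1\}$, and let $\rho(x):=\max_{p\in S}\langle p,x\rangle$ be the dual norm. Both norms are invariant under $p\mapsto p^\theta$. Also $h(p)\le|p|$ and $\rho(x)\ge|x|$.

**Lemma 1.** *For $p\in S$, $r>0$ and $p'\ne0$,*
$$\mu\{|M_p|\le r\}\le C\omega(r),\qquad|\nabla h(p')-\nabla h(p)|\le C\omega(|p'-p|).$$

*Proof.* After relabeling and shifting the angles, $M_p=\sum a_k\cos\theta_k$ with $a_1\ge a_2\ge\dots\ge0$ and $a_1\ge c$. We may assume that $r\le a_1/4$. If $a_2\le a_1/(4n)$, conditioning on $\theta_2,\dots,\theta_n$ gives the bound $Cr$. Otherwise, Esseen's inequality [9] and $|J_0(y)|\le C(1+y)^{-1/2}$ give
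$$\mu\{|M_p|\le r\}\le Cr\int_0^{1/r}|J_0(a_1\xi)J_0(a_2\xi)|\,d\xi\le C\omega(r).$$
Finally, $\nabla h(p)=\int\operatorname{sgn}(M_p(\theta))\,b^{-\theta}d\mu$, and $M_p,M_{p'}$ have the same sign wherever $|M_p|>|p-p'|$. ∎

The next lemma, proved in the Appendix, says that distinct adjoint vectors prescribe different controls in every long enough time window.

**Lemma 2.** *There are $L_0,c_0>0$ with the following property. If $p,q\in S$, $d=|p-q|$, and $I$ is an interval of length $L_0$, then*
$$|\{t\in I:\ m_p(t)\ge c_0d,\ m_q(t)\le-c_0d\}|\ge c_0d.$$

Apply this to $p^\theta,q^\theta$ and average over $\theta$. We obtain, for $p,q\in S$,
$$1-\langle q,\nabla h(p)\rangle=\int\big(|M_q|-\operatorname{sgn}(M_p)M_q\big)d\mu\ge c|p-q|^2.\tag{6}$$
Thus $S$ is strictly convex, as was shown in [3]. For $x\ne0$, the maximum defining $\rho(x)$ is attained at the single point $P(x):=\nabla\rho(x)\in S$. We have
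$$x=\rho(x)\nabla h(P(x)),\qquad P(a\nabla h(p))=p\quad(a>0,\ p\in S).\tag{7}$$

We interpret (2) as a differential inclusion, with $\operatorname{sgn}0=[-1,1]$. Solutions exist by Filippov's theorem, and our estimates hold for all of them. Writing $p(t):=P(w(t))$, the feedback reads $u(t)\in-\operatorname{sgn}m_{p(t)}(t)$. The following facts are close to results in [3].

**Lemma 3.** *For $x,y\ne0$, $q\in S$ and $d=|P(x)-q|$,*
$$|P(x)-P(y)|\le C|x-y|/\rho(x),\tag{8}$$
$$\rho(x)-\langle q,x\rangle\le C\rho(x)\,d\,\omega(d).\tag{9}$$
*If $r_0$ is large enough, every solution of (1), (2) starting at $x$ reaches $\{\rho\le r_0\}$ within time $C(1+\rho(x))$.*

*Proof.* By (6) and (7),
$$c\rho(x)|P(x)-P(y)|^2\le\langle P(x)-P(y),x\rangle\le\langle P(x)-P(y),x-y\rangle,$$
which gives (8). With $p=P(x)$ we have $1-\langle q,\nabla h(p)\rangle\le\langle q-p,\nabla h(q)-\nabla h(p)\rangle$, so Lemma 1 gives (9). Along a solution, $\frac d{dt}\rho=-|m_{p(t)}(t)|$. By (3) and (8), $\rho$ therefore drops by at least $c-C/r_0$ on each unit interval on which $\rho\ge r_0$. ∎

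Fix such an $r_0$, and any terminal controller that steers all points of $\{\rho\le r_0\}$ to the origin in bounded time. The time $T_f(x)$ is obtained by following (2) until this set is reached, and then applying the terminal controller. All choices are assumed measurable in $x$.

### C. Fluctuations of time averages

For $p\ne0$ and an interval $I$, define
$$G_I(p):=\int_I\operatorname{sgn}(m_p)\,g\,dt-|I|\nabla h(p),\qquad D_\ell(p):=\sup_{I\subset[-\ell,0]}|G_I(p)|.$$
Both are homogeneous of degree zero. Let $F_p(\nu):=\int|M_p(\theta)|e^{-i\nu\cdot\theta}d\mu$.

**Lemma 4.** *Let $p$ be a standard Gaussian vector in $\mathbb R^{2n}$.*

*(a) If $s>\max(\sigma,n)$, then $\mathbb E D_\ell^2\le C\ell^\zeta\log^2\ell$, where*
$$\zeta=\frac{2s}{s+n+1}<1\ \text{ if }s<n+1,\qquad\zeta=2-\frac{n+1}s\ \text{ otherwise}.$$

*(b) $\mathbb E|F_p(\nu)|^2\ge c|\nu|^{-n-3}$ for all $\nu\in2\mathbb Z^n\setminus\{0\}$.*

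*Proof.* The variables $M_p(\theta')$ and $M_p(\theta'+\theta)$ are standard normal, with correlation $\gamma(\theta)=\frac1n\sum\cos\theta_k$. For such a pair $X,Y$,
$$\mathbb E\operatorname{sgn}(XY)=\tfrac2\pi\arcsin\gamma,\qquad\mathbb E|XY|=\tfrac2\pi\big(\gamma\arcsin\gamma+\sqrt{1-\gamma^2}\big).$$
The $\nu$th Fourier coefficient of $\gamma^{2j}$ is the probability $\Pi_{2j}(\nu)$ that the simple random walk on $\mathbb Z^n$ is at $\nu$ after $2j$ steps. We use the Gaussian bound $\Pi_{2j}(\nu)\le Cj^{-n/2}e^{-c|\nu|^2/j}$ [10]. By the local limit theorem, $\Pi_{2j}(\nu)\ge cj^{-n/2}$ for $\nu\in2\mathbb Z^n\setminus\{0\}$ and $j\ge C|\nu|^2$.

The quantity in (b) is the $\nu$th Fourier coefficient of $\mathbb E|XY|$. The Taylor coefficient of $\gamma^{2j}$ in this even function is positive and of order $j^{-5/2}$. Summing over $j\ge C|\nu|^2$ proves (b).

The Taylor coefficients of $\frac2\pi\gamma\arcsin\gamma$ are positive and of order $j^{-3/2}$. Hence its Fourier coefficients satisfy $0\le\kappa_\nu\le C|\nu|^{-n-1}$. Since $\langle g(t),g(t')\rangle=\gamma(\lambda(t-t'))$, expanding the square gives
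$$\mathbb E|G_I|^2=\sum_{\nu\ne0}\kappa_\nu\Big|\int_Ie^{i\nu\cdot\lambda t}dt\Big|^2\le C\sum_{\nu\ne0}\frac{\min(|I|,|\nu\cdot\lambda|^{-1})^2}{|\nu|^{n+1}}.\tag{10}$$
We have $|\nu\cdot\lambda|\ge c|\nu|^{-s}$. So the set $\{\nu:|\nu\cdot\lambda|\le2^{-j}\}$, which contains $0$, is $c2^{j/s}$-separated. The sum of $|\nu|^{-n-1}$ over its non-zero points is at most $C2^{-j(n+1)/s}$. Summing over $2^j\le|I|$ yields
$$\mathbb E|G_I|^2\le C|I|^\alpha\quad\text{for }|I|\ge1,\qquad\alpha:=2-(n+1)/s>0.$$

Put $\beta=\max(2,3-\alpha)$ and $a=\max(\alpha,1)$. As $|G_I|\le2|I|$, we get $\mathbb E|G_I|^\beta\le C|I|^a$. The maximum of $|G_I|$ over the dyadic subintervals of $[-\ell,0]$ of any one length $2^j\ge1$ therefore has $L^\beta$ norm at most $C\ell^{a/\beta}$. Up to a set of measure at most two, every subinterval is a union of such intervals, with at most two of each length. Thus $\|D_\ell\|_\beta\le C\ell^{a/\beta}\log\ell$, and $2a/\beta=\zeta$. ∎

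To pass to the closed loop we must allow the adjoint vector to vary. Let $\bar D_\ell(p,r)$ be the mean of $D_\ell$ over $B(p,r)$.

**Lemma 5.** *Let $p\in S$, $1/\ell\le r\le1$, and let $I\subset[-\ell,0]$ be an interval. Put $Z=\{t\in I:|m_p(t)|\le r/2\}$. If $|u|\le1$ on $I$ and $u=-\operatorname{sgn}m_p$ on $I\setminus Z$, then*
$$|Z|+\Big|\int_Iug\,dt+|I|\nabla h(p)\Big|\le C\big(\bar D_\ell(p,r)+|I|\,r\log\ell\big).$$

*Proof.* Let $y$ be uniform in $B(0,r)$. Then $Y=m_y(t)/r$ has a positive symmetric density on $(-1,1)$ that does not depend on $t$ or $r$. Hence
$$\mathbb E[Y\operatorname{sgn}m_{p+y}(t)]=\mathbb E\big[|Y|;\ |Y|>|m_p(t)|/r\big]\ge c\,1_Z(t).$$
Integrating over $I$ and using $\mathbb Ey=0$,
$$c|Z|\le\mathbb E\big\langle y/r,\ G_I(p+y)+|I|(\nabla h(p+y)-\nabla h(p))\big\rangle.$$
Lemma 1 now gives the bound on $|Z|$.

If $|y|\le r/2$, then $u=-\operatorname{sgn}m_{p+y}$ on $I\setminus Z$. So the second term is at most $2|Z|+|G_I(p+y)|+C|I|\omega(r)$. Average this over $|y|\le r/2$. ∎

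Special amplitudes make $F_p(\nu)$ much larger than its typical size. The proof of this fact is in the Appendix.

**Lemma 6.** *For $\nu\in2\mathbb Z^n\setminus\{0\}$, we have $\max_{p\in S}|F_p(\nu)|\ge c|\nu|^{-(n+5)/3}$.*

## III. Main results

We recall the standing hypothesis.

**Assumption 1.** The pair $(A,b)$ is controllable, and $A\in\mathbb R^{2n\times2n}$ has eigenvalues $\pm i\lambda_1,\dots,\pm i\lambda_n$, with $n\ge2$ and $\lambda$ non-resonant.

Let $\operatorname{Av}_R$ denote the average over $\{\rho\le R\}$ with respect to Lebesgue measure. Define $\tau(x)$ by the scalar equation
$$\int_0^{\tau(x)}|m_{P(x)}(t)|\,dt=\rho(x).$$
By (4), $\tau\le T\le T_f$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\sigma<n+1$, then $\sup_R\operatorname{Av}_R(T_f-\tau)<\infty$. In particular,*
$$\sup_R\operatorname{Av}_R\Delta<\infty.$$

*(b) For every $\sigma\in[n-1,\infty]$,*
$$\limsup_{R\to\infty}\frac{\log(1+\operatorname{Av}_R\Delta)}{\log R}=\max\Big(0,\ 1-\frac{n+1}\sigma\Big).$$

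**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $n\le3$, then $\sup_x\Delta(x)<\infty$ for almost every $\lambda$.*

*(b) If $n\ge8$, then for all large $R$,*
$$\sup_{\rho(x)\le R}\Delta(x)\ge cR^{\frac{n-7}{3(n-1)}}(\log R)^{-2}.$$

**Theorem 3.** *If Assumption 1 holds and $n\ge6$, then $\operatorname{Av}_R\big[(T-\rho)^2\big]\ge cR^{\frac{n-5}{n-1}}$ for all large $R$.*

**Example 1.** Take $\ddot y_k+\lambda_k^2y_k=u$, where the $\lambda_k^2$ are the first $n$ primes. The frequencies are algebraic and non-resonant, so the average delay is bounded for every $n$. For $n=8$, however, the worst delay is at least $cR^{1/21}/\log^2R$, and the root mean square of $T-\rho$ is at least $cR^{3/14}$.

### A. Upper bounds

Define
$$Q_\ell(q):=1+\sum_{r\in\{1,1/2,1/4,\dots,1/\ell\}}\bar D_\ell(q,r).$$
The key estimate bounds the delay by open-loop fluctuations near a single explicit vector.

**Proposition 1.** *For $x\ne0$, let $\tau=\tau(x)$ and $q=e^{A\tau}P(x)$. Then*
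$$T_f(x)-\tau\le C(1+\Sigma),\qquad\Sigma:=\sum_{\ell\le2\tau}(\log\ell)^{4n+3}\,\frac{Q_\ell(q)^2}\ell.$$

*Proof.* **Step 1: setup.** Start the motion at time $-\tau$. Then $p(-\tau)=q$ and $\langle q,w(-\tau)\rangle=H_{[-\tau,0]}(q)$. By (5),
$$\rho(w(t))\ge\langle q,w(t)\rangle=H_{[t,0]}(q)+\Lambda(t).\tag{11}$$
So $\rho(w(t))\ge c|t|$ for $t\le-1$. Choose a constant power of two $\ell_1\ge2$ with $c\ell_1>r_0$. Then (2) is in force for $t\le-\ell_1$. If $\tau\le\ell_1$, then $\rho(x)\le C$ and the claim follows from Lemma 3. We therefore assume that $\tau>\ell_1$.

Let $t_*$ be the first time in $[-\tau,-\ell_1]$ at which $|p(t)-q|=1/10$, with $t_*=-\ell_1$ if there is none. Cover $[-\tau,t_*]$ by the non-empty blocks
$$I_\ell=[-\ell,-\ell/2]\cap[-\tau,t_*],\qquad\ell\ge2\ell_1.$$
Let $\delta_\ell\le1/10$ be the maximum of $|p(t)-q|$ from time $-\tau$ to the end of $I_\ell$. For the first block, set $\delta_{2\ell}=0$.

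**Step 2: the direction changes slowly.** We claim that
$$\delta_\ell\le\tfrac{10}9\delta_{2\ell}+C(\log\ell)^{2n+1}Q_\ell/\ell.\tag{12}$$
Put $\varepsilon=c_1/\log\ell$, with $c_1$ small. Divide $I_\ell$ into at most $1/\varepsilon$ intervals of length at most $\varepsilon\ell$. On one of them, $[t_0,t_1]$, put
$$p=p(t_0),\qquad d=\max_{[t_0,t_1]}|p(t)-p|,\qquad r=2d+\varepsilon\delta_\ell+1/\ell.$$
Then $u=-\operatorname{sgn}m_p$ wherever $|m_p|>r/2$. Since $d\le2\delta_\ell$, we have $r+\delta_\ell\le1$. Hence $B(p,r)\subset B(q,r')$ for some dyadic $r'\in[1/\ell,1]$ with $r'\le4r/\varepsilon$. This gives $\bar D_\ell(p,r)\le C\varepsilon^{-2n}Q_\ell$.

By Lemma 5 and (7), for $t\in[t_0,t_1]$,
$$\big|w(t)-\big(\rho(w(t_0))-(t-t_0)\big)\nabla h(p)\big|\le C(\varepsilon^{-2n}Q_\ell+c_1\ell r).$$
For small $c_1$ the coefficient of $\nabla h(p)$ is positive. So the comparison point is mapped by $P$ exactly to $p$. Using (8) and $\rho(w(t))\ge c\ell$,
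$$d\le C_1\varepsilon^{-2n}Q_\ell/\ell+C_1c_1(2d+\varepsilon\delta_\ell+1/\ell),$$
where $C_1$ does not depend on $c_1$. Taking $C_1c_1\le1/12$ yields
$$d\le\varepsilon\delta_\ell/10+C\varepsilon^{-2n}Q_\ell/\ell.$$
Summing over the intervals gives $\delta_\ell-\delta_{2\ell}\le\delta_\ell/10+C\varepsilon^{-2n-1}Q_\ell/\ell$, which proves (12).

**Step 3: the loss is quadratic.** Squaring (12),
$$\ell\delta_\ell^2\le\tfrac34(2\ell)\delta_{2\ell}^2+C(\log\ell)^{4n+2}Q_\ell^2/\ell.$$
Multiply by $\log\ell$, sum over the blocks, and absorb the first term on the right. We obtain
$$\sum_\ell\ell\delta_\ell^2\log\ell\le C\Sigma.\tag{13}$$

On $I_\ell$, the integrand of $\Lambda$ is at most $2\delta_\ell$, and it vanishes unless $|m_q|\le\delta_\ell$. Apply the bound on $|Z|$ in Lemma 5 at $q$, with $r$ the least dyadic number that is at least $2\delta_\ell+1/\ell$. The increase of $\Lambda$ on $I_\ell$ is then at most
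$$C\delta_\ell\big(Q_\ell+(\ell\delta_\ell+1)\log\ell\big)\le C\log\ell\,\big(\ell\delta_\ell^2+Q_\ell^2/\ell\big).$$
Hence $\Lambda(t_*)\le C\Sigma$.

**Step 4: the remaining time.** Either $|t_*|=\ell_1$, or $\delta_\ell=1/10$ for a block containing $t_*$. In the second case, (13) gives $|t_*|\le\ell\le C\Sigma$. At time $t_*$,
$$\rho(w)-\langle q,w\rangle=\langle p(t_*)-q,w\rangle\le\rho(w)/10.$$
So (11) gives $\rho(w(t_*))\le C(|t_*|+\Lambda(t_*))\le C(1+\Sigma)$. The time elapsed up to $t_*$ is less than $\tau$, and Lemma 3 bounds the rest. ∎

*Proof of the upper bounds in Theorem 1.* Let $R\ge1$, and let $\varpi$ be the distribution of $P(x)$ when $x$ is uniform in $\{\rho\le R\}$. It does not depend on $R$, and it is invariant under $e^{At}$. By (7), it is the image under $P$ of the cone measure on $\{\rho=1\}$, and the inverse map is $\nabla h$. Lemma 1 therefore gives
$$\varpi(B(p,r))\le C\omega(r)^{2n-1}.\tag{14}$$

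The variable $\rho(x)$ is independent of $P(x)$ and has density at most $2n/R$. For fixed $p=P(x)$ we have $d\rho=|m_p(\tau)|\,d\tau\le C\,d\tau$ and $\tau\le CR$. Thus, for every $f\ge0$,
$$\operatorname{Av}_Rf(e^{A\tau}P)\le\frac CR\int_0^{CR}\!\!\int f(e^{At}p)\,d\varpi(p)\,dt\le C\int f\,d\varpi.$$

For $1/\ell\le r\le1$, Jensen's inequality, Fubini's theorem and (14) give
$$\int\bar D_\ell(q,r)^2d\varpi(q)\le C\frac{\omega(r)^{2n-1}}{r^{2n}}\int_{|h(p)-1|\le r}D_\ell^2\,dp\le C(\log\ell)^{2n-1}\,\mathbb ED_\ell^2.$$
The last step uses the homogeneity of $D_\ell$. Combining these bounds with Proposition 1 and Lemma 4(a),
$$\operatorname{Av}_R(T_f-\tau)\le C+C\sum_{\ell\le CR}(\log\ell)^{6n+6}\,\ell^{\zeta-1}.$$

If $\sigma<n+1$, choose $s<n+1$. Then $\zeta<1$ and the series converges. If $n+1\le\sigma<\infty$, let $s\downarrow\sigma$. If $\sigma=\infty$, use $\Delta\le C(1+\rho)$. The last bound also covers $R<1$. ∎

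*Proof of Theorem 2(a).* We bound $D_\ell$ uniformly on $S$. Put $r=\ell^{-3/5}$. By [11], there are functions
$$\Theta(y)=\int_0^{1/r}k_1(\xi)\sin(\xi y)\frac{d\xi}\xi,\qquad\Gamma(y)=r\int_0^{1/r}k_2(\xi)\cos(\xi y)\,d\xi,$$
with $|k_1|,|k_2|\le C$, such that $|\operatorname{sgn}y-\Theta(y)|\le\Gamma(y)\le C\min(1,r^2/y^2)$. Lemma 1 gives $\int\Gamma(M_p)d\mu\le C\omega(r)$.

Let $a_k=|p_k|/\sqrt n$. For $\nu\ne0$, the $\nu$th Fourier coefficients of $\Theta(M_p)$ and $\Gamma(M_p)$ are bounded by
$$C\int_0^{1/r}\prod_k|J_{|\nu_k|}(a_k\xi)|\,\frac{d\xi}\xi.\tag{15}$$
Since $|J_j(y)|\le(y/2)^j/j!$, the sum of (15) over $|\nu|>C/r$ is $O(e^{-c/r})$. For the same reason, the range $\xi\le1$ contributes $O(e^{-|\nu|})$ to (15).

For $j\ge1$ we have $\int_0^\infty J_j^2\,dy/y=1/(2j)$ and $|J_j|\le Cj^{-1/3}$ [12], [13]. Hence $\int_0^\infty|J_j|^3dy/y\le Cj^{-4/3}$. As $n\le3$, Hölder's inequality on $[1,1/r]$ bounds (15) by $C\log\ell\,\prod_k(1+|\nu_k|)^{-4/9}$.

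Multiplication by a component of $b^{-\theta}$ only shifts $\nu$ by a unit vector. Integrating the Fourier series along $\theta=\lambda t$ therefore gives
$$\sup_pD_\ell(p)\le C\log\ell\,(\ell r+U_\ell),\qquad U_\ell:=\sum_{0<|\nu|\le C/r}\frac{\min(\ell,|\nu\cdot\lambda|^{-1})}{\prod_k(1+|\nu_k|)^{4/9}},$$
with constants independent of $\lambda$.

The integral of the numerator over $\lambda$ in a fixed cube is at most $C\log\ell/|\nu|$. So the integral of $U_\ell$ is at most $Cr^{-2/3}\log\ell=C\ell^{2/5}\log\ell$. It follows that $\sum_\ell\ell^{-0.45}U_\ell<\infty$ for almost every $\lambda$. For these $\lambda$ we have $Q_\ell\le C\ell^{0.45}\log^2\ell$, and Proposition 1 completes the proof. ∎

### B. Lower bounds

For $q\in S$ put $X_L(q):=\int_0^L\operatorname{sgn}(m_q)\,g\,dt$. The control $-\operatorname{sgn}m_q$ steers this state to the origin at time $L$, and $\langle q,X_L(q)\rangle=H_{[0,L]}(q)$. So $T(X_L(q))=L$.

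**Proposition 2.** *Let $L$ be large, $q\in S$, $|v|\le1$, and $x_\theta=X_L(q^\theta)+v$. If $\nu\ne0$ and $|\nu\cdot\lambda|\le1/L$, then*
$$1+\int\Delta(x_\theta)\,d\mu\ge\frac{cL|\nu|^2|F_q(\nu)|^2}{\log^2L},\tag{16}$$
$$C+\int|T(x_\theta)-\rho(x_\theta)|\,d\mu\ge cL|F_q(\nu)|.\tag{17}$$

*Proof.* First run the feedback from $x=X_L(q)+v$ at time $0$, with $u=0$ after arrival. Put $K=1+\Delta(x)$. The origin is reached by time $L+CK$. Together with (5), this gives, for $0\le t\le L$ and $q'\in S$,
$$\begin{aligned}\langle q',w(t)\rangle&\le H_{[t,L]}(q')+CK,\\ \langle q,w(t)\rangle&\ge H_{[t,L]}(q)+\Lambda(t)-C.\end{aligned}\tag{18}$$
Taking $q'=q$ shows that $\Lambda(t)\le CK$. Also $cL\le\rho(w(t))\le CL$ for $t\le3L/4$, so (2) is in force there.

Cover $[0,L/2]$ by consecutive windows of length $L_0$. By (8), $p(t)$ varies by at most $C/L$ in a window. Let $d=|p(t')-q|$ be the maximum of $|p(t)-q|$ in that window. If $c_0d>C/L$, then $u=-1$ on the set that Lemma 2 provides for $p(t')$ and $q$. In that case $\Lambda$ increases by at least $2c_0^2d^2$ in the window. Summing over the windows,
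$$\int_0^{L/2}|p(t)-q|^2dt\le CK.\tag{19}$$

For $t\le L/2$, (18) and (9) give
$$\begin{aligned}H_{[t,L]}(q)-H_{[t,L]}(q')&\le CK+\rho(w(t))-\langle q',w(t)\rangle\\&\le CK+CL\log L\,\big(|p(t)-q|^2+|q-q'|^2\big).\end{aligned}$$
Here we used $d\,\omega(d)\le C(d^2\log L+1/L)$ for bounded $d$. Let $\Psi(q)$ be the mean of $H_{[t,L]}(q)$ over $t\in[0,L/2]$. Averaging and using (19),
$$\Psi(q)-\Psi(q')\le C\log L\,\big(K+L|q-q'|^2\big).\tag{20}$$

Choose $k$ with $|\nu_k|$ maximal, let $e_k$ be the $k$th unit vector, and let $0\le\eta\le1/|\nu_k|$. The function
$$\theta\mapsto\Psi(q^\theta)-\Psi(q^{\theta+\eta e_k})$$
has mean zero. Since $|\nu\cdot\lambda|L\le1$, its $\nu$th Fourier coefficient has modulus at least $cL\eta|\nu||F_q(\nu)|$. For a real function of mean zero, the integral of the positive part is at least half the modulus of any Fourier coefficient. So (20), applied at $q^\theta$, gives
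$$cL\eta|\nu||F_q(\nu)|\le C\log L\,\Big(1+\int\Delta(x_\theta)\,d\mu+L\eta^2\Big).$$

As a function of $\theta_k$, $|M_q|$ has a derivative of uniformly bounded variation. Hence $|\nu|^2|F_q(\nu)|\le C$. We may therefore take $\eta=c_2|\nu||F_q(\nu)|/\log L$ with $c_2$ small, and (16) follows.

Finally, $\rho(x_\theta)-T(x_\theta)\ge H_{[0,L]}(q^\theta)-L-C$. The function $H_{[0,L]}(q^\theta)-L$ has mean zero, and its $\nu$th Fourier coefficient has modulus at least $cL|F_q(\nu)|$. This proves (17). ∎

*Proof of the remaining assertions of Theorems 1–3.* Take $R$ large. Choose independently $L$ uniform in $[R,2R]$, $v$ uniform in $B(0,1)$, and $q=p/h(p)$ with $p$ Gaussian. The law of $q$ is invariant under $q\mapsto q^\theta$. By homogeneity, Lemma 4(b) holds for $q$ too.

The random state $x=X_L(q)+v$ satisfies $\rho(x)\le CR$. We claim that its density is at most $CR^{-2n}$. The density at $y$ is a constant times the probability that $|X_L(q)-y|\le1$. This event forces $|L-T(y)|\le C$. Moreover, Lemma 2 gives
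$$\langle X_L(q)-X_L(q'),q-q'\rangle\ge cL|q-q'|^2,$$
so for fixed $L$ the event confines $q$ to a set of diameter $C/R$. Its probability is thus at most $CR^{-1}R^{-(2n-1)}$, as claimed.

Now let $\nu\in2\mathbb Z^n\setminus\{0\}$ satisfy $|\nu\cdot\lambda|\le1/(2R)$. Taking expectations in (16), and in the square of (17), we obtain
$$1+\operatorname{Av}_{CR}\Delta\ge\frac{cR}{|\nu|^{n+1}\log^2R},\qquad1+\operatorname{Av}_{CR}\big[(T-\rho)^2\big]\ge\frac{cR^2}{|\nu|^{n+3}}.\tag{21}$$

If $n+1<s<\sigma$, infinitely many $\nu'$ satisfy $|\nu'\cdot\lambda|\le|\nu'|^{-s}$. With $\nu=2\nu'$ and $R=|\nu'|^s/4$, the first bound in (21) becomes $cR^{1-(n+1)/s}/\log^2R$. Letting $s\uparrow\sigma$ completes the proof of Theorem 1.

For every large $R$, Dirichlet's theorem provides an admissible $\nu$ with $|\nu|\le CR^{1/(n-1)}$. The second bound in (21) then proves Theorem 3.

With the same $\nu$, apply (16) with $L=R$, $v=0$, and the vector $q$ given by Lemma 6. We find a state with $\rho(x)\le CR$ and
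$$1+\Delta(x)\ge cR|\nu|^{-2(n+2)/3}(\log R)^{-2}\ge cR^{\frac{n-7}{3(n-1)}}(\log R)^{-2}.$$
This proves Theorem 2(b). ∎

### C. The switchings of the optimal control

The time-optimal control from $x$ has the form $-\operatorname{sgn}m_{p^*}$ with $p^*=p^*(x)\in S$. Let $N(x)$ be the number of zeros of $m_{p^*}$ in $[0,T(x)]$. Let $N_0(x)$ be the number of zeros of the explicit function $m_{P(x)}$ in $[0,\tau(x)]$.

**Corollary 1.** *If Assumption 1 holds and $\sigma<n+1$, then for $R\ge2$,*
$$\operatorname{Av}_R\big[(1+T)|p^*-P|^2\big]\le C,\qquad\operatorname{Av}_R|N-N_0|\le CR^{2/3}(\log R)^{2n}.$$

*Proof.* Apply (5) to the optimal control with $q=P(x)$. It gives $\Lambda(T)=H_{[\tau,T]}(q)\le C(T-\tau)$. By Lemma 2, $\Lambda(T)\ge2c_0^2\lfloor T/L_0\rfloor|p^*-P|^2$. The first bound now follows from Theorem 1(a).

Put $\delta=R^{-1/3}$. Call a window $[j,j+1]$ *bad* for $p$ if $|m_p|\le\delta$ at an endpoint, or if $|m_p|\le\delta$ and $|\dot m_p|\le\|A\|\delta$ at one of its points. Suppose that the window is not bad for $P$ and that $|p^*-P|\le\delta$. Along the segment from $P$ to $p^*$, all zeros in the window stay simple and interior, so their number does not change.

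The vectors $g(t)$ and $\dot g(t)$ are orthogonal and have constant lengths. Using a $\delta$-net of times, the set of $p\in S$ for which a given window is bad is covered by $C\delta^{-(2n-2)}$ balls of radius $\delta$. By (14), its $\varpi$-measure is at most $C\delta(\log R)^{2n-1}$.

Every switching function solves one fixed linear differential equation, so it has at most $C$ zeros in a window. By the first bound, the states with $|p^*-P|>\delta$ contribute at most $C\delta^{-2}$ to the average. The interval $[\lfloor\tau\rfloor,T]$ contributes $O(1)$ by Theorem 1(a). The total is at most $C\delta^{-2}+CR\delta(\log R)^{2n-1}$. ∎

## IV. Discussion

Although optimal controls of (1) have unboundedly many switchings, the feedback (2) stays within a bounded average time of the optimum whenever $\sigma<n+1$. In the same range, the scalar equation defining $\tau$ gives the minimum time up to a bounded average error. The constants come partly from a compactness argument, and we have not estimated their dependence on $n$.

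Several cases remain open. At $\sigma=n+1$ we only show that the average delay is $R^{o(1)}$. Equation (10) suggests that it is bounded exactly when
$$\sum_{\nu\ne0}|\nu|^{-n-1}|\nu\cdot\lambda|^{-1}<\infty.$$
We do not know whether the worst-case delay is bounded for typical frequencies when $4\le n\le7$. Resonant frequencies are not covered, because Lemma 2 can fail for them.

## Appendix: proofs of Lemmas 2 and 6

*Proof of Lemma 2.* We first show that if $p\ne0$ and $v\notin\mathbb Rp$, then there is $t_0>0$ with
$$m_p(t_0)=0,\qquad\dot m_p(t_0)\ne0,\qquad m_v(t_0)>0.\tag{22}$$

After relabeling and translating on the torus, write
$$M_p=\sum a_k\cos\theta_k\quad(a_1>0),\qquad M_v=\sum(\alpha_k\cos\theta_k+\beta_k\sin\theta_k).$$
For $\theta_2,\dots,\theta_n$ near $\pi/2$, the equation $M_p=0$ has two roots $\pm\theta_1$ with $\sin\theta_1\ne0$. Suppose that $M_v$ vanishes at all these points. Then $\beta_1=0$. The function $M_v-(\alpha_1/a_1)M_p$ is then independent of $\theta_1$ and vanishes on an open set, which forces $v\in\mathbb Rp$.

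So $M_p$ has a regular zero at which $M_v\ne0$. Adding $\pi$ to all angles if necessary, we may take $M_v>0$ there. The direction $\lambda$ is not tangent to $\{M_p=0\}$ on any open piece, since a non-trivial switching function cannot vanish on an interval. Hence some nearby zero is transversal to the flow. The orbit $\{\lambda t:t>0\}$ is dense, so it crosses the hypersurface near this point. This gives (22).

Suppose now that the lemma fails. After time shifts, there are $p_j\ne q_j$ in $S$ violating it for $I=[0,j]$ and $c_0=1/j$. Put $d_j=|p_j-q_j|$ and $v_j=(p_j-q_j)/d_j$. Passing to a subsequence, assume that $p_j\to p$, $q_j\to q$ and $v_j\to v$.

If $p\ne q$, then $m_p>0>m_q$ on some interval of positive times. This is clear if $q=-p$, and otherwise follows from (22). It contradicts the choice of $p_j,q_j$ for large $j$.

If $p=q$, then $\langle\nabla h(p),v\rangle=0$, so $v\notin\mathbb Rp$. Take $t_0$ as in (22). For large $j$ we have $m_{v_j}\ge3c$ on a fixed interval around $t_0$. On this interval $m_{p_j}$ crosses $[cd_j,2cd_j]$ with bounded speed, so it spends a time at least $c'd_j$ in that range. At those times, $m_{q_j}=m_{p_j}-d_jm_{v_j}\le-cd_j$. This is again a contradiction. ∎

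*Proof of Lemma 6.* Let $p=(a_1,\dots,a_n)$ with $a_k\ge0$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\xi y)\xi^{-2}d\xi$ gives
$$|F_p(\nu)|=\frac2{\pi\sqrt n}\,|\Phi|,\qquad\Phi:=\int_0^\infty\prod_kJ_{|\nu_k|}(a_k\xi)\,\frac{d\xi}{\xi^2}.$$
Assume that $N:=|\nu_1|\ge2$ is the largest of the $|\nu_k|$. Fix $a_k=|\nu_k|/N$ for $k\ge2$, which places the turning points of the corresponding non-constant factors at $\xi=N$. Regard $\Phi$ as a function of $a=a_1$. With $F_*=\max_{p\in S}|F_p(\nu)|$, homogeneity gives $|\Phi(a)|\le C(1+a)F_*$.

Let $\chi(\xi)=\chi_0((N-\xi)/N^{1/3})$, where $\chi_0\ge0$ is a fixed non-zero smooth function supported in $[0,1/2]$. Its Hankel transform is
$$\tilde\chi(a)=\int_0^\infty\chi(\xi)J_N(a\xi)\,\xi\,d\xi.$$
This transform is a unitary involution of $L^2(\xi\,d\xi)$. It turns $\mathcal B=-\partial_\xi^2-\xi^{-1}\partial_\xi+N^2\xi^{-2}$ into multiplication by $a^2$.

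In the variable $(N-\xi)/N^{1/3}\in[0,1/2]$, the coefficients of $N^{2/3}(\mathcal B-1)$ and their derivatives are bounded uniformly in $N$. Put $W(a)=1+N^{4/3}(a^2-1)^2$. Then, in $L^2(a\,da)$,
$$\|W\tilde\chi\|\le\|\chi\|+N^{4/3}\|(\mathcal B-1)^2\chi\|\le CN^{2/3},\qquad\|(1+a)/W\|\le CN^{-1/3}.$$
By the Cauchy–Schwarz inequality, $\int(1+a)|\tilde\chi(a)|\,a\,da\le CN^{1/3}$.

Since $|J_N(y)|\le\min(1,y^2)$, Fubini's theorem and Hankel inversion apply, and they give
$$CN^{1/3}F_*\ge\int_0^\infty\Phi(a)\tilde\chi(a)\,a\,da=\int_0^\infty\chi(\xi)\prod_{k\ge2}J_{|\nu_k|}(a_k\xi)\,\frac{d\xi}{\xi^2}.$$

A factor with $\nu_k=0$ equals one. If $j=|\nu_k|>0$, then $a_k\xi\in[j-j^{1/3}/2,\ j]$ on the support of $\chi$. The function $J_j$ is positive and increasing on $(0,j]$ [12], and
$$j^{1/3}J_j(j-j^{1/3}/2)\to2^{1/3}\operatorname{Ai}(2^{-2/3})>0$$
by [14, Eq. 10.19.8]. So every factor is at least $cN^{-1/3}$. The last integral is therefore at least $cN^{1/3}N^{-2}N^{-(n-1)/3}$, and $F_*\ge cN^{-(n+5)/3}$. ∎

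## References

[1] O. Dalin, A. Ovseevich, and M. Margaliot, "An application of the mean motion problem to time-optimal control," *IEEE Control Systems Letters*, vol. 10, pp. 307–312, 2026; arXiv:2502.13523.

[2] O. Dalin, A. Ovseevich, and M. Margaliot, "On the asymptotic switching density in time-optimal control of linear systems," arXiv:2609.07431, 2026.

[3] A. K. Fedorov and A. I. Ovseevich, "Asymptotic control theory for a system of linear oscillators," *Moscow Math. J.*, vol. 16, no. 3, pp. 561–598, 2016.

[4] E. V. Goncharova and A. I. Ovseevich, "Comparative analysis of the asymptotic dynamics of reachable sets to linear systems," *J. Comput. Syst. Sci. Int.*, vol. 46, no. 4, pp. 505–513, 2007.

[5] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, pp. 189–201, 1970.

[6] G. S. Lueker, "Average-case analysis of off-line and on-line knapsack problems," *J. Algorithms*, vol. 29, pp. 277–305, 1998.

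[7] Y. Chen and W. Wang, "Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming," arXiv:2501.01716, 2025.

[8] D. Dolgopyat and B. Fayad, "Deviations of ergodic sums for toral translations I. Convex bodies," *Geom. Funct. Anal.*, vol. 24, pp. 85–115, 2014.

[9] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, pp. 210–216, 1966.

[10] W. Hebisch and L. Saloff-Coste, "Gaussian estimates for Markov chains and random walks on groups," *Ann. Probab.*, vol. 21, pp. 673–709, 1993.

[11] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, pp. 183–216, 1985.

[12] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[13] L. J. Landau, "Bessel functions: monotonicity and bounds," *J. London Math. Soc.*, vol. 61, pp. 197–215, 2000.

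[14] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
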